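# Limit Periodic Behaviour of the Viscosity Algorithm for Asymptotically Nonexpansive Mappings in $L^p$ ($1<p<\infty$) and Related Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity algorithm that applies the $n$-th powers of finitely many asymptotically nonexpansive mappings at step $n$, without assuming asymptotic regularity. The space is uniformly convex, uniformly smooth and uniformly curved, as $L^p$ is for $1<p<\infty$. If the mappings have a common fixed point and the usual control conditions hold, the iterates are strongly asymptotic to a limit periodic sequence, which is determined by a variational inequality. For one mapping, they converge for every contraction if and only if every point of odd period is fixed. The asymptotic description extends to nonconstant polynomial exponents when the domain is a nonexpansive retract of the space, and it covers split equilibrium constraints in Hilbert space. It fails if uniform curvedness is omitted.

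2020 *Mathematics Subject Classification.* Primary 47H09, 47J26; Secondary 46B20, 47H25.

*Keywords.* asymptotically nonexpansive mappings; viscosity approximation; periodic points; Weyl sums; split equilibrium problems.

## 1. Introduction

In what follows, $\mathbb N=\{1,2,\dots\}$, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. Following Goebel and Kirk [1], a mapping $T:C\to C$ is *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz, where $1\le k_n\to1$. We write $Fix(T)$ for its fixed point set and put

$$Per(T)=\overline{\bigcup_{q\ge1}Fix(T^q)},\qquad Odd(T)=\overline{\bigcup_{q\text{ odd}}Fix(T^q)}.$$

A sequence is *limit periodic* if it is a uniform limit of periodic sequences. Such a sequence $(a_n)$ has a Cesàro mean, denoted by $M_na_n$.

For nonexpansive $T$, Halpern's iteration [2] was shown to converge strongly by Wittmann [3] in Hilbert space and by Shioji and Takahashi [4] in uniformly smooth spaces. Moudafi [5] and Xu [6] replaced the anchor by a contraction $f$. For asymptotically nonexpansive $T$ the corresponding algorithm is

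$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n. \tag{1.1}$$

In 1991, Schu [7] proved convergence for constant $f$ when $T$ is uniformly asymptotically regular and the duality mapping has a weak continuity property. Chidume, Li and Udomene [8] and Shahzad and Udomene [9] treated spaces that include $L^p$, but assumed that $x_n-Tx_n\to0$. Other authors avoid these hypotheses by changing the algorithm, using Cesàro means [10] or additional projections [11].

The split equilibrium problem, studied by Kazmi and Rizvi [12], involves closed convex sets $C\subset H_1$ and $C_2\subset H_2$ in Hilbert spaces, bifunctions $F_1$ on $C$ and $F_2$ on $C_2$, and a bounded linear operator $A:H_1\to H_2$. Its solution set is

$$\Omega=\{z\in C:\ F_1(z,\cdot)\ge0,\ Az\in C_2,\ F_2(Az,\cdot)\ge0\}.$$

In 2017, Wang and Chen [13] combined this problem with (1.1) in the algorithm

$$u_n=T^{F_1}_{r_n}\big(I-\gamma A^*(I-T^{F_2}_{s_n})A\big)x_n,\qquad x_{n+1}=\alpha_nf(x_n)+\frac{1-\alpha_n}{l}\sum_{i=1}^lT_i^nu_n, \tag{1.2}$$

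where $T^F_r$ is the resolvent of $F$. Their convergence theorem assumes that

$$T_i^{n+1}x-T_i^nx\to0\quad\text{uniformly on bounded sets}. \tag{$\Gamma$}$$

Some hypothesis is needed, since (1.1) can diverge for the plane rotation through $2\pi/3$.

In this paper we determine what these algorithms do when no such hypothesis is made. We assume that a common solution exists, that the usual control conditions hold, and that $X$ is uniformly convex, uniformly smooth and uniformly curved in the sense of Pisier [14]. Then the iterates are strongly asymptotic to a limit periodic sequence (Theorem 3.1). This holds on every closed convex $C$ for exponents of degree one, and for all nonconstant polynomial exponents if $C$ is a nonexpansive retract of $X$. We deduce necessary and sufficient conditions for the convergence of (1.1) in these spaces and of (1.2) in Hilbert space.

The exponents in (1.1) add up to $n(n-1)/2$, so the result is a nonlinear relative of the polynomial mean ergodic theorem for linear operators on Hilbert space; see [15, 16]. Outside Hilbert space there is no spectral theorem, and the duality mapping need not be weakly continuous. We instead transport a variational inequality along the powers of $T$ (Lemma 2.4), and apply Weyl's inequality to the resulting functionals by Calderón's transference method [17]. The use of Banach limits follows [4].

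## 2. Preliminaries

In a uniformly smooth space the normalized duality mapping $J$ is uniformly continuous on bounded sets, and

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$

Hence $\|x+sy\|^2=\|x\|^2+2s\langle y,Jx\rangle+o(s)$, uniformly on bounded sets. Also $\langle Ux,JUy\rangle=\langle x,Jy\rangle$ for every linear isometry $U$.

Let $\Delta_X(\varepsilon)$ be the supremum of the norms on $\ell_2^N(X)$ of all $N\times N$ matrices, $N\in\mathbb N$, that have norm at most $1$ on $\ell_1^N$ and $\ell_\infty^N$ and at most $\varepsilon$ on $\ell_2^N$. The space $X$ is *uniformly curved* if $\Delta_X(\varepsilon)\to0$ as $\varepsilon\to0$ [14]. Transposition gives $\Delta_{X^*}=\Delta_X$. Hilbert spaces are uniformly curved. By interpolation, so are $L^p$ and the Schatten classes $S^p$ for $1<p<\infty$, with their closed subspaces and quotients. All these spaces are uniformly convex and uniformly smooth.

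Let $\mu$ be a mean on a set and $Y$ a Banach space. We denote by $Y_\mu$ the completion of the bounded $Y$-valued families, modulo null families, under $\|\xi\|^2=\mu_n\|\xi_n\|^2$. Since $\mu$ is a weak\* limit of finitely supported probabilities, $Y_\mu$ is finitely representable in $\ell_2(Y)$. It therefore inherits uniform convexity and uniform smoothness, and $\Delta_{Y_\mu}\le\Delta_Y$. In the uniformly smooth case, $\langle\xi,J\zeta\rangle=\mu_n\langle\xi_n,J\zeta_n\rangle$ for bounded families.

A Banach limit $\mu$ agrees with $M$ on limit periodic sequences. Two limit periodic sequences that are equal in $Y_\mu$ are equal term by term.

**Lemma 2.1** *Let $K$ be a closed convex subset of a uniformly smooth space $E$. Let $\Phi:K\to K$ be nonexpansive with a fixed point, and let $f:K\to K$ be a contraction. Then there is $z\in Fix(\Phi)$ such that $\langle f(z)-z,J(w-z)\rangle\le0$ for every $w\in E$ satisfying $\|\Phi a-w\|\le\|a-w\|$ for all $a\in K$.*

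*Proof.* By the theorem of Reich [18] and Xu [6], the solutions of $z_t=tf(z_t)+(1-t)\Phi z_t$ converge strongly to a fixed point $z$ as $t\to0$. For $w$ as stated,

$$\|z_t-w\|^2\le t\langle f(z_t)-w,J(z_t-w)\rangle+(1-t)\|z_t-w\|^2.$$

Thus $\langle f(z_t)-z_t,J(z_t-w)\rangle\ge0$, and we let $t\to0$. □

For $f\equiv v$, the assignment $v\mapsto z$ is the sunny nonexpansive retraction onto $Fix(\Phi)$.

**Lemma 2.2** [19] *Let $E$ be uniformly convex and $b,\varepsilon>0$.*

(a) *For each $N$ there is $\eta>0$ with the following property. Let $g$ be a nonexpansive map from a convex subset of $E$ into $E$. If points $x_1,\dots,x_N$ of its domain have mutual distances at most $b$, and $g$ shortens each of these by at most $\eta$, then $\|g(\sum\lambda_jx_j)-\sum\lambda_jgx_j\|\le\varepsilon$ for all convex combinations.*

(b) *There is $N$ such that, for every set $B$ in the ball of radius $b$, each point of $\overline{\rm co}\,B$ is within $\varepsilon$ of a convex combination of at most $N$ points of $B$.*

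**Lemma 2.3** *Let $X$ be uniformly convex and let $T:C\to C$ be asymptotically nonexpansive with a fixed point.*

(a) *$Fix(T)$ is closed and convex. It contains all weak cluster points of the means $A_Nx=\frac1N\sum_{j<N}T^jx$, $x\in C$.*

(b) *$Per(T)$ and $Odd(T)$ are closed and convex, and $T$ maps each onto itself affinely and isometrically.*

*Proof.* (a) For the first assertion see [1]. By [10], $\lim_j\limsup_N\|T^jA_Nx-A_Nx\|=0$. Since $\|Tu-u\|\le k_1\|u-T^ju\|+\|T^{j+1}u-u\|$, we get $TA_Nx-A_Nx\to0$. Finally, $I-T$ is demiclosed at zero [20].

(b) Both unions are directed unions of convex sets. On $Fix(T^q)$ we have $T=T^{1+jq}$ for all $j$. So $T$ is nonexpansive there and, being periodic, isometric. Strict convexity makes it affine, and these properties pass to the closures. □

The next lemma transports inequalities that involve $J$.

**Lemma 2.4** *Let $E$ be uniformly convex and uniformly smooth.*

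(a) *Let $g:E\to E$ be nonexpansive, and let $\|gy_j-gp\|=\|y_j-p\|$ and $\lambda_j\ge0$ for $j\le N$. Then*

$$\Big\|\sum\lambda_jJ(y_j-p)\Big\|\le\Big\|\sum\lambda_jJ(gy_j-gp)\Big\|.$$

(b) *Given $b,\varepsilon>0$ and $N$, there is $\eta>0$ with the following property. Let $D\subset E$ be convex and $g:D\to D$ nonexpansive. Let $v\in D$ and $W,Y\subset D$, with $1\le|W|\le N$ and ${\rm diam}(\{v\}\cup W\cup Y)\le b$. Suppose that $g$ shortens by at most $\eta$ every distance from a point of $W$ to a point of $W\cup Y$. Then there is $v'\in E$, within $2b$ of $g(W)$, such that*

$$\langle v'-gy,J(gy-gw)\rangle\ge\langle v-y,J(y-w)\rangle-\varepsilon,\qquad\forall y\in Y,\ w\in W.$$

*Proof.* (a) For a unit vector $u$ put $u_s=(g(p+su)-gp)/s$. Then $\|u_s\|\le1$ and $\|gy_j-gp-su_s\|\le\|y_j-p-su\|$. By (2.1),

$$\langle u_s,J(gy_j-gp)\rangle\ge\langle u,J(y_j-p)\rangle-o(1)\qquad(s\downarrow0).$$

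Sum with the weights $\lambda_j$ and take the supremum over $u$.

(b) Let $c$ be the barycenter of $W$, let $\delta=1/(2N)$ and let $0<s<1$. Put

$$a=c+s\delta(v-c),\qquad v'=gc+\frac{ga-gc}{s\delta}.$$

Then $\|v'-gc\|\le b$, and $v'$ does not depend on $y$ or $w$. For $y\in Y$ and $w\in W$, the point

$$r=(1-s\delta)c+\delta(1+s)y-\delta w$$

is a convex combination of $W\cup\{y\}$. Apply Lemma 2.2(a) to $c$ and $r$. If $\eta\le s^2$ is small enough, then

$$\|gr-(1-s\delta)gc-\delta(1+s)gy+\delta gw\|\le s^2\delta.$$

Dividing the inequality $\|gr-ga\|\le\|r-a\|$ by $\delta$ gives

$$\|gy-gw-s(v'-gy)\|\le\|y-w-s(v-y)\|+s^2.$$

Square this, and use (2.1) and $\|gy-gw\|\ge\|y-w\|-s^2$. After division by $2s$ we obtain the assertion, with an error that tends to $0$ with $s$ at a rate depending only on $E$ and $b$. Choose first $s$ and then $\eta$. □

Let $m\in\mathbb Z[n]$ have degree $d\ge1$ and be positive on $\mathbb N$. Define the polynomial $\tau$ by $\tau(1)=0$ and $\tau(n+1)-\tau(n)=m(n)$. Let $\mathcal G_0$ be the group of polynomials in $\mathbb Z[n]$ of degree less than $d$, and put

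$$\mathcal G_t=tm+\mathcal G_0,\qquad\mathcal G=\bigcup_{t\in\mathbb Z}\mathcal G_t\cong\mathbb Z^{d+1},\qquad\beta_t=\tau(\cdot+t)-\tau\in\mathcal G_t.$$

We call $\mathcal G_t$ the $t$-th *layer*.

**Lemma 2.5** *Given $q\in\mathbb N$ and $\varepsilon>0$, there is $Q\in\mathbb N$ with the following property. For every finitely supported probability $\nu$ on $Q\mathcal G_0$ there is $H\in\mathbb N$ such that*

$$\sup|\widehat\kappa\,(1-\widehat{\nu'})|\le2\varepsilon.$$

*Here $\kappa$ is the uniform probability on $\{\beta_q,\beta_{2q},\dots,\beta_{Hq}\}$, and $\nu'$ is the image of $\nu$ under $e\mapsto e(\cdot+3qH)$.*

*Proof.* Let $\tau_j$ be the $j$-th difference of $\tau$ with step $q$. For $1\le j\le d+1$ it lies in $\mathcal G$ and has degree $d+1-j$. Thus $\tau_2,\dots,\tau_{d+1}$ generate a subgroup of finite index $Q_1$ in $\mathcal G_0$. Newton's formula gives

$$\beta_{qh}=\sum_{j\ge1}\binom hj\tau_j,\qquad\tau_j(\cdot+3qH)=\sum_{i\ge0}\binom{3H}i\tau_{j+i}.$$

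We use Weyl's inequality in the following form [21, Proposition 4.3]. There are $Q_2\in\mathbb N$ and $c>0$, depending only on $d$ and $\varepsilon$, such that

$$\Big|\frac1H\sum_{h=1}^H\exp\Big(2\pi i\sum_{j=1}^{d+1}a_j\binom hj\Big)\Big|\ge\varepsilon\quad\Longrightarrow\quad\|Q_2a_j\|_{\mathbb R/\mathbb Z}\le cH^{-j}\ \text{ for all }j.$$

Put $Q=Q_1Q_2$. Let $\theta:\mathcal G\to\mathbb R/\mathbb Z$ be a character with $|\widehat\kappa(\theta)|\ge\varepsilon$. By the two Newton formulas, $Q_2\theta(\tau_j(\cdot+3qH))=O(H^{-2})$ modulo $1$ for $j\ge2$. Hence $|1-\widehat{\nu'}(\theta)|=O(H^{-2})$, with a constant independent of $\theta$ and $H$. Take $H$ large. □

## 3. Main Results

We describe the constraint abstractly. Let $V:C\to C$ be nonexpansive and $\Omega=Fix(V)$. Mappings $V_n:C\to C$ satisfy *condition* (V) if the following two statements hold:

- $\|V_nx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\Omega$.
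- If $(x_j)\subset C$ and $(p_j)\subset\Omega$ are bounded and $\|x_j-p_j\|-\|V_{n_j}x_j-p_j\|\to0$, then $V_{n_j}x_j-x_j\to0$ and $Vx_j-x_j\to0$.

**Theorem 3.1** *Let $X$ be uniformly convex, uniformly smooth and uniformly curved, and let $C\subset X$ be closed and convex. Let $T_1,\dots,T_l:C\to C$ be asymptotically nonexpansive with the sequence $\{k_n\}$, let $\{V_n\}$ satisfy* (V), *and suppose that $S=\Omega\cap\bigcap_iFix(T_i)\ne\emptyset$. Let $m_1,\dots,m_l\in\mathbb Z[n]$ be nonconstant and positive on $\mathbb N$. Assume that either every $m_i$ has degree one or $C$ is a nonexpansive retract of $X$.*

*Let $f:C\to C$ be a $\rho$-contraction, let $x_1\in C$, and put*

$$x_{n+1}=\alpha_nf(x_n)+\frac{1-\alpha_n}{l}\sum_{i=1}^lT_i^{m_i(n)}V_nx_n, \tag{3.1}$$

*where $\{\alpha_n\}\subset(0,1)$ satisfies*

(i) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ *or* $\alpha_n/\alpha_{n+1}\to1$;

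(iii) $(k_{m_i(n)}-1)/\alpha_n\to0$ *for each $i$.*

*Let $\mathcal Z$ be the set of sequences $(z_n)$ in $\Omega$ such that $z_1\in\bigcap_iPer(T_i)$ and $z_{n+1}=T_i^{m_i(n)}z_n$ for all $i$ and $n$. These sequences are limit periodic, and exactly one of them satisfies*

$$M_n\langle f(z_n)-z_{n+1},J(w_{n+1}-z_{n+1})\rangle\le0,\qquad\forall(w_n)\in\mathcal Z. \tag{3.2}$$

*For this sequence, $\|x_n-z_n\|\to0$.*

**Remark 3.1.** The unconstrained case is $V_n=V=I$. The $T_i$ need not commute. Nonexpansive retracts include the whole space, every closed convex subset of a Hilbert space, and the positive cone and order intervals of $L^p$.

*Proof.* Fix a Banach limit $\mu$ and put $E=X_\mu$. Let $D$ and $\mathcal A$ be the closures in $E$ of the bounded and of the periodic $C$-valued sequences, respectively. The shift $(\sigma\xi)_n=\xi_{n+1}$ is a surjective linear isometry of $E$.

In Steps 1–5 we fix $T=T_i$ and $m=m_i$, and use the notation of Lemma 2.5. The formula $(R\xi)_{n+1}=T^{m(n)}\xi_n$ defines a nonexpansive map $R:D\to D$. Put

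$$\mathcal F=Fix(R),\qquad\mathcal Z_T=\{(T^{\tau(n)}z)_n:\ z\in Per(T)\}.$$

The sequence $\tau(n)$ is periodic modulo every integer. So by Lemma 2.3(b), $\mathcal Z_T$ consists of limit periodic sequences and is a closed convex subset of $\mathcal A\cap\mathcal F$.

**Claim.** *There is a nonexpansive retraction $\Pi:\mathcal A\to\mathcal Z_T$ with $\|\Pi v-w\|\le\|v-w\|$ for all $v\in\mathcal A$ and $w\in\mathcal F$.*

If $\pi:X\to C$ is a nonexpansive retraction, then $(T\pi)^n=T^n\pi$, and the Claim for $T\pi$ on $X$ implies the Claim for $T$. We may therefore assume that $C=X$ or $d=1$. After a translation, we may also assume that $T0=0$.

Let $\Pi:D\to\mathcal F$ be the sunny nonexpansive retraction. It suffices to show that $y=\Pi v$ lies in $\mathcal Z_T$ when $v$ is a $C$-valued sequence of some period $q$. We know that

$$\langle v-y,J(y-w)\rangle\ge0,\qquad\forall w\in\mathcal F. \tag{3.3}$$

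**Step 1. Orbits indexed by polynomials.** For $e\in\mathbb Z[n]$, write $e\ge0$ if $e(n)\ge0$ for large $n$. In that case define $U_e:D\to D$ by $(U_e\xi)_n=T^{e(n)}\xi_n$. Then

$$U_eU_{e'}=U_{e+e'},\qquad\sigma U_e=U_{e(\cdot+1)}\sigma,\qquad R=\sigma^{-1}U_m.$$

The map $U_e$ is nonexpansive if $e$ is nonconstant, and $U_a$ is $k_a$-Lipschitz for $a\in\mathbb N$.

If $w\in\mathcal F$, then $\sigma^{t+1}w=U_{\beta_{t+1}-\beta_t}\sigma^tw$ for all $t\in\mathbb Z$. For $\beta\in\mathcal G$ we may therefore define $w^\beta=U_{\beta-\beta_t}\sigma^tw$, using any sufficiently negative $t$. The definition gives

$$w^{\beta_t}=\sigma^tw,\qquad U_ew^\beta=w^{\beta+e}\quad(0\le e\in\mathcal G),\qquad\sigma^tw^\beta=w^{\beta(\cdot+t)+\beta_t}. \tag{3.4}$$

In particular, for constants $a\in\mathbb Z$ we have $w^a\in\mathcal F$ and $(w^a)^\beta=w^{a+\beta}$.

Call a function on $\mathcal G$ *decreasing* if its values on each layer are at most its values on every lower layer. A decreasing function that has one value at all $\beta_t$ with $t\in Q\mathbb Z$, for some $Q\ge1$, is constant. By (3.4), the function $\beta\mapsto\|w^\beta-u^{\beta+\beta'}\|$ is decreasing for $w,u\in\mathcal F$ and $\beta'\in\mathcal G$. Taking $\beta'=0$, we obtain

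$$\|w^\beta-u^\beta\|=\|w-u\|,\qquad\|w^\beta\|=\|w\|. \tag{3.5}$$

Steps 2–4 will show that

$$y\in\overline{\bigcup_{Q\ge1}\mathcal F\cap Fix(U_Q)}. \tag{3.6}$$

**Step 2. The main estimate.** Fix $\varepsilon>0$, take $Q$ from Lemma 2.5, and put $\varepsilon'=\varepsilon+\Delta_X(\varepsilon)$. In Steps 2–4, the constants in $O(\cdot)$ depend only on $\|v\|$ and $\|y\|$.

Fix an invariant mean on $\mathcal G_0$, and let $\mathfrak m_t$ be its translate to $\mathcal G_t$. For a bounded family $\chi=(\chi_\beta)_{\beta\in\mathcal G}$ in $E^*$ and a finitely supported signed measure $\lambda$, write

$$|\chi|_t=(\mathfrak m_t\|\chi_\beta\|^2)^{1/2},\qquad(\lambda*\chi)_\beta=\sum_e\lambda(e)\chi_{\beta+e}.$$

A *test family on $W'$* is a convex combination of the families $(J(y^\beta-w^\beta))_\beta$, $w\in W'$, where $W'$ is a finite set of points of $\mathcal F$ of norm at most $2\|y\|$.

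Let $\nu$ be a finitely supported probability on $Q\mathcal G_0$, and let $N\in\mathbb N$. Take $H,\kappa,\nu'$ from Lemma 2.5. Take $\eta$ from Lemma 2.4(b), for accuracy $\varepsilon$, for $NH$ points and for diameter $2\|v\|+4\|y\|$. For $1\le h\le H$, let $\chi^h$ be a test family on a set $W_h$ of at most $N$ points. Put

$$W=\bigcup_{h=1}^H\sigma^{qh}W_h,\qquad Y=\{\sigma^{qh}y:1\le h\le H\}.$$

Suppose that:

(A) $|\nu'*\chi^1|_t\le2\varepsilon$ and $|\chi^h-\chi^1|_t\le2\varepsilon$ for all $h$ and $1\le t\le2qH$;

(B) for every $\beta$ in the layers $1,\dots,qH$, the map $U_\beta$ shortens by at most $\eta$ each distance from a point of $W$ to a point of $W\cup Y$.

We show that

$$\min_{1\le h\le H,\ 1\le t\le2qH}\mathfrak m_t\langle y^\beta,\chi^h_\beta\rangle\le O(\varepsilon'). \tag{3.7}$$

Since $\sigma^qv=v$, (3.3) gives $\langle v-\sigma^{qh}y,J(\sigma^{qh}y-\sigma^{qh}w)\rangle\ge0$ for $w\in W_h$. For each $\beta$ as in (B), Lemma 2.4(b) with $g=U_\beta$ yields a vector $v_\beta$ of norm $O(1)$, *independent of $h$*, such that

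$$\langle y^{\beta+\beta_{qh}},\chi^h_{\beta+\beta_{qh}}\rangle\le\langle v_\beta,\chi^h_{\beta+\beta_{qh}}\rangle+\varepsilon.$$

Average over $h$, and then over $\beta$ with the mean $\mathbb E=\frac1{qH}\sum_{t=1}^{qH}\mathfrak m_t$. By (A), the left side of (3.7) is at most

$$O(\varepsilon)+O(1)\big(\mathbb E\|(\lambda*\chi^1)_\beta\|^2\big)^{1/2},\qquad\text{where }\lambda=\kappa-\kappa*\nu'.$$

Let $B=\{m,2m,\dots,qHm\}+B_0$, where $B_0$ is a cube in $\mathcal G_0$ so large that $|B+{\rm supp}\,\lambda|\le4|B|$. Convolution by $\lambda/2$ has norm at most $1$ on $\ell_1(\mathcal G)$ and $\ell_\infty(\mathcal G)$, and at most $\varepsilon$ on $\ell_2(\mathcal G)$ by Lemma 2.5. Restrict its matrix to the rows $B$ and the columns $B+{\rm supp}\,\lambda$. Since $\Delta_{E^*}\le\Delta_X$,

$$\frac1{|B|}\sum_{\beta\in B}\|(\lambda*\chi^1)_\beta\|^2\le16\,\Delta_X(\varepsilon)^2\sup_\beta\|\chi^1_\beta\|^2.$$

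The same bound holds for every $\mathcal G_0$-translate of $B$, and hence for $\mathbb E$. This proves (3.7).

**Step 3. Proof of (3.6) when $C=X$.** Here $D=E$. Put

$$\Sigma=\{e\in Q\mathcal G_0:e\ge0\},\qquad K=\bigcap_{e\in\Sigma}Fix(U_e).$$

The set $K$ is closed and convex by Lemma 2.3(a). It contains $0$ and is invariant under $\sigma^{\pm1}$ and all $U_e$. Let $p$ be the point of $K$ nearest to $y$, so that $\|p\|\le2\|y\|$. Since $\|y-Rp\|\le\|y-p\|$, we have $p\in\mathcal F$. All $p^\beta$ lie in $K$, and therefore

$$p^{\beta+e}=p^\beta,\qquad\forall e\in Q\mathcal G_0. \tag{3.8}$$

For every $h$ we take $W_h=\{p\}$ and $\chi^h=\chi$, where $\chi_\beta=J(y^\beta-p^\beta)$.

We first verify (B). If $Q$ divides $t$ and $\beta'\in\mathcal G$, then $\beta'(\cdot+t)-\beta'\in Q\mathcal G_0$. Let $w\in\{y,p\}$. By (3.4) and (3.8), the decreasing function $\beta\mapsto\|w^\beta-p^{\beta+\beta'}\|$ has the same value at $\beta_t$ as at $0$. It is therefore constant, and (B) holds for any $H$ and $\eta$.

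To choose $\nu$, let $\mathfrak n$ be an invariant mean on the semigroup $\Sigma$, and put $r(u)=\mathfrak n_e\|y^e-u\|^2$ for $u\in E$. By uniform convexity, $r$ has a unique minimizer $c$, and every minimizing sequence converges to $c$. For $e\in\Sigma$ we have $r(U_ec)\le{\rm Lip}(U_e)^2r(c)$. Thus $U_ec=c$ for nonconstant $e\in\Sigma$. Also $U_{jQ}c\to c$ as $j\to\infty$, so $U_Qc=c$. Hence $c\in K$.

For $e\in\Sigma$, the nonexpansive map $\sigma^{-1}U_{m-e}$ sends $y^e$ to $y$ and $c$ into $K$. Consequently

$$\|y^e-c\|\ge\|y-p\|=\|y^e-p\|,$$

and so $c=p$. Differentiating $r$ at $p$ gives $\mathfrak n_e\langle u,\chi_e\rangle=0$ for all $u\in E$. By the Hahn–Banach theorem and reflexivity, there is a finitely supported probability $\nu$ on $\Sigma$ with $\|(\nu*\chi)_0\|\le\varepsilon$.

By (3.4), $\|(\nu'*\chi)_{\beta_{3qH}}\|\le\varepsilon$ as well. If $\beta$ lies in a layer below $3qH$, apply Lemma 2.4(a) to $g=U_{\beta_{3qH}-\beta}$ at the point $p^\beta$. Its hypothesis holds by (3.5) and (3.8), and it gives $\|(\nu'*\chi)_\beta\|\le\varepsilon$. This proves (A).

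Finally, for $t\le2qH$, (3.8) and the invariance of $\mathfrak m_t$ give

$$\mathfrak m_t\langle y^\beta,\chi_\beta\rangle=\|y-p\|^2+\mathfrak m_t\langle p^\beta,(\nu'*\chi)_\beta\rangle=\|y-p\|^2+O(\varepsilon).$$

By (3.7), $\|y-p\|^2=O(\varepsilon')$. Letting $\varepsilon\to0$ proves (3.6).

**Step 4. Proof of (3.6) when $d=1$.** Now $\mathcal G_0=\mathbb Z$ and $\nu'=\nu$. For $a\in Q\mathbb N$, let $\psi^a$ be the test family with equal weights on $y^a$ and $y^{-a}$. Writing $\varphi_\beta=J(y^\beta-y^{\beta+a})$, we have $\psi^a_\beta=\frac12(\varphi_\beta-\varphi_{\beta-a})$. Hence, for every $t$,

$$\mathfrak m_t\langle y^\beta,\psi^a_\beta\rangle=\tfrac12\,\mathfrak m_t\langle y^\beta-y^{\beta+a},\varphi_\beta\rangle=\tfrac12\|y-y^a\|^2. \tag{3.9}$$

By (3.4), $\sigma^ty^k=y^{k+\beta_t}$ for $k\in\mathbb Z$. So $|\cdot|_t$ is independent of $t$ on linear combinations of $\mathbb Z$-translates of the $\psi^a$. We regard these families as elements of the uniformly convex space $\mathcal B=(E^*)_{\mathfrak m_0}$.

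Put $\varrho=\limsup_j\|y-y^{jQ}\|$. Choose $a_1<a_2<\cdots$ in $Q\mathbb N$ such that $\|y-y^{a_j}\|^2\ge\varrho^2-\varepsilon$ and $\psi^{a_j}$ converges weakly to some $\psi\in\mathcal B$. Let $\Theta$ be translation by $Q$ on $\mathcal B$. Each $\psi^a$ is in the range of $I-\Theta$, so $\psi$ is in the closure of that range. Hence $|\nu*\psi|_0\le\varepsilon$ when $\nu$ is uniform on a sufficiently long progression $\{0,Q,\dots,LQ\}$. Fix this $\nu$.

By Mazur's theorem and Lemma 2.2(b), there is $N_0$ such that every tail of $(\psi^{a_j})$ has a convex combination of at most $N_0$ terms within $\varepsilon$ of $\psi$. Put $N=2N_0$. This fixes $H$ and $\eta$.

Now let $L'$ be large. Choose such combinations $\chi^1,\dots,\chi^H$ successively, using sets $I_1,\dots,I_H$ of values $a_j$ with

$$\min I_1\ge L',\qquad\min I_{h+1}\ge\max I_h+L'.$$

Then (A) holds, with $W_h=\{y^{\pm a}:a\in I_h\}$.

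In (B), distances between points with the same index $h$ are preserved, by (3.5). The other pairs are $y^{\beta_{qh}+a}$ and $y^{\beta_{qh'}+a'}$ with $h\ne h'$ and $|a'-a|\ge L'$. The polynomial $\beta'=\beta_{qh'}-\beta_{qh}$ has degree one. Let $s\ne0$ be its leading coefficient, and put

$$\phi_b(\beta)=\|y^\beta-y^{\beta+\beta'+b}\|,\qquad b\in\mathbb Z.$$

Each $\phi_b$ is bounded and decreasing. It therefore has limits as the layer tends to $+\infty$ and to $-\infty$, uniformly within the layers. By (3.4),

$$\phi_b(\beta)=\phi_{b+st}\big(\beta(\cdot+t)+\beta_t\big).$$

Take $b=a'-a$ and choose $t$ with $0\le b+st<|s|$. The shortening in (B) is then a difference of two values of one of $\phi_0,\dots,\phi_{|s|-1}$, both taken in the layers $t,\dots,t+2qH$. As $L'\to\infty$ we have $|t|\to\infty$, so this difference tends to $0$ uniformly. There are finitely many pairs $(h,h')$, so (B) holds for large $L'$.

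By (3.7) and (3.9), $\varrho^2=O(\varepsilon')$. The set

$$\{w\in\mathcal F:\ \limsup_j\|w-y^{jQ}\|\le\varrho\}$$

is bounded, closed and convex, and contains $y$. The map $U_Q$ sends it isometrically into itself. By the Browder–Göhde–Kirk theorem it contains a fixed point $w$ of $U_Q$, and $\|w-y\|\le2\varrho$. Letting $\varepsilon\to0$ proves (3.6).

**Step 5. Proof of the Claim.** Let $Q\in\mathbb N$ and $w\in\mathcal F\cap Fix(U_Q)$. For $x\in C$, let $Px$ be the weak limit of $\frac1N\sum_{j<N}T^{jQ}x$ along a fixed free ultrafilter. By Lemma 2.3(a) and weak lower semicontinuity of the norm, $P$ is a nonexpansive retraction onto $Fix(T^Q)$.

Let $P$ act termwise on the set $\mathcal A'$ of $C$-valued sequences of period $qQ$. For $\zeta\in\mathcal A'$, the sequence $P\zeta$ is a weak limit in $E$ of Cesàro means of $(U_{jQ}\zeta)_j$. Therefore

$$\|RP\zeta-w\|\le\|P\zeta-w\|\le\|\zeta-w\|.$$

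The map $RP$ sends $\mathcal A'$ into itself and is nonexpansive. It fixes $0$, and all its fixed points lie in $\mathcal Z_T$. Lemma 2.1 gives $z\in\mathcal Z_T$ with $\langle v-z,J(w-z)\rangle\le0$. In particular, $\|z-w\|\le\|v-w\|$. By (3.3),

$$\|y-z\|^2\le\langle v-z,J(y-z)\rangle\le\|v-z\|\,\|J(y-z)-J(w-z)\|.$$

By (3.6) we may let $w\to y$. The points $z$ stay bounded, so the right side tends to $0$. Thus $y\in\mathcal Z_T$, which proves the Claim.

**Step 6. The limiting sequence.** Let $R_i$ and $\Pi_i$ correspond to $T_i$, and let $V$ and $f$ act termwise. The map

$$\Phi=\frac1{l+1}(V+\Pi_1+\dots+\Pi_l)$$

is nonexpansive on $\mathcal A$. Its summands have a common fixed point, so strict convexity gives $Fix(\Phi)=Fix(V)\cap\bigcap_i\mathcal Z_{T_i}$. This set is $\mathcal Z$, because equality of limit periodic sequences in $E$ is termwise equality.

Apply Lemma 2.1 to $\Phi$ and the contraction $\sigma^{-1}f$. By the Claim, we obtain $z\in\mathcal Z$ such that

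$$\langle\sigma^{-1}f(z)-z,J(w-z)\rangle\le0\quad\text{whenever }w\in D,\ Vw=R_1w=\dots=R_lw=w. \tag{3.10}$$

For $w\in\mathcal Z$ this is (3.2). If $z$ and $z'$ both solve (3.2), adding the two inequalities gives $\|z-z'\|^2\le\rho\|z-z'\|^2$. So the solution is unique. In particular, $z$ does not depend on $\mu$, and (3.10) holds for every Banach limit.

**Step 7. Convergence.** Put $\bar k_n=\max_ik_{m_i(n)}$. For $p\in S$ and large $n$, condition (iii) gives

$$\|x_{n+1}-p\|\le\big(1-\tfrac{1-\rho}2\alpha_n\big)\|x_n-p\|+\alpha_n\|f(p)-p\|.$$

Hence $\{x_n\}$ is bounded. Put $u_n=V_nx_n$ and $y_n=\frac1l\sum_iT_i^{m_i(n)}u_n$. Then

$$\|y_n-z_{n+1}\|\le\max_i\|T_i^{m_i(n)}u_n-z_{n+1}\|\le\bar k_n\|u_n-z_n\|\le\bar k_n\|x_n-z_n\|. \tag{3.11}$$

Define

$$d_n=\|x_n-z_n\|^2,\qquad\ell_n=\bar k_n^2d_n-\|y_n-z_{n+1}\|^2\ge0,\qquad b_n=\langle f(z_n)-z_{n+1},J(x_{n+1}-z_{n+1})\rangle.$$

By (2.1),

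$$d_{n+1}\le(1-\alpha_n)^2(\bar k_n^2d_n-\ell_n)+\rho\alpha_n(d_n+d_{n+1})+2\alpha_nb_n.$$

In particular, $d_{n+1}\le d_n+O(\alpha_n)$. Put $a_n=2(1-\rho)\alpha_n$. For $n\ge n_0$, say, we have $a_n<1$ and

$$d_{n+1}\le(1-a_n)d_n+a_n\Big(\frac{b_n}{1-\rho}+o(1)\Big)-\frac{\ell_n}2.$$

Let $c_{nj}=a_j\prod_{i=j+1}^n(1-a_i)$ for $n_0\le j\le n$, and $c_{nj}=0$ otherwise. Iteration gives

$$d_{n+1}+\sum_jc_{nj}\frac{\ell_j}{2a_j}\le\frac1{1-\rho}\sum_jc_{nj}b_j+o(1). \tag{3.12}$$

By (i), $\sum_jc_{nj}\to1$ and $\max_jc_{nj}\to0$. For $n_0\le j<n$,

$$c_{n,j+1}-c_{nj}=(a_{j+1}-a_j+a_ja_{j+1})\prod_{i=j+2}^n(1-a_i),$$

so either form of (ii) gives $\sum_j|c_{n,j+1}-c_{nj}|\to0$. Choose a free ultrafilter $\mathcal U$ along which $d_{n+1}\to\limsup_kd_k$. Then $\mu(\xi)=\lim_{\mathcal U}\sum_jc_{nj}\xi_j$ is a Banach limit. The right side of (3.12) is bounded and $a_j\to0$, so $\mu(\ell)=0$.

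Put

$$e_n=\|u_n-x_n\|+\|Vx_n-x_n\|+\max_i\|T_i^{m_i(n)}u_n-y_n\|.$$

If $\ell_n\to0$ along a subsequence, then (3.11), condition (V) and uniform convexity give $e_n\to0$ along it. So for each $\delta>0$ there is a constant $K_\delta$ with $e_n^2\le\delta+K_\delta\ell_n$ for large $n$. Thus $\mu_n(e_n^2)=0$.

Since $x_{n+1}-y_n\to0$, the element $x=(x_n)$ of $X_\mu$ is fixed by $V$ and by every $R_i$. Now (3.10) gives $\mu(b)\le0$, and (3.12) gives $\limsup_nd_n=0$. □

If no periodic behaviour is available, we obtain convergence.

**Corollary 3.1** *In Theorem 3.1, suppose that $\Omega\cap\bigcap_iPer(T_i)=S$. Then $\{x_n\}$ converges strongly to the unique $z\in S$ satisfying*

$$\langle f(z)-z,J(w-z)\rangle\le0,\qquad\forall w\in S. \tag{3.13}$$

*This applies in particular if $T_i^{n+1}x-T_i^nx\rightharpoonup0$ for all $x\in C$ and all $i$.*

*Proof.* Every sequence in $\mathcal Z$ starts in $S$, and so is constant. Under the last hypothesis, every periodic point of $T_i$ is fixed. □

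For the exponents $m_i(n)=n$, only odd periods matter.

**Corollary 3.2** *In Theorem 3.1, let $m_i(n)=n$ for all $i$, and consider the condition*

(O) *every $(w_n)\in\mathcal Z$ with $w_1\in\bigcap_iOdd(T_i)$ is constant.*

(a) *If* (O) *holds, then for all $f$ and $x_1$ the sequence $\{x_n\}$ converges strongly to the solution of* (3.13).

(b) *Suppose that $X$ is a Hilbert space, or that $l=1$ and $V_n=V=I$. If $\{x_n\}$ converges weakly for every constant $f$, then* (O) *holds.*

*Proof.* Here $\tau(n)=n(n-1)/2$. Since $w_2=T_iw_1$, the constant members of $\mathcal Z$ are exactly the points of $S$.

(a) Write the profinite integers as $\widehat{\mathbb Z}=\mathbb Z_2\times\mathbb Z'$, where $\mathbb Z_2$ is the group of $2$-adic integers. By Lemma 2.3(b), the powers of $T_i$ extend to a continuous action $g\mapsto T_i^g$ of $\widehat{\mathbb Z}$ on $Per(T_i)$ by affine isometries. The map $\tau$ extends continuously to $\widehat{\mathbb Z}$ and acts separately on the two factors. Let $\omega$ be the image of Haar measure under $\tau$.

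The identity $\tau(n)-\tau(n')=(n-n')(n+n'-1)/2$ shows that $\tau(1),\dots,\tau(2^j)$ are distinct modulo $2^j$. Also $\tau(1-n)=\tau(n)$, and $\tau$ has period $2^{j+1}$ modulo $2^j$. So $\tau$ preserves Haar measure on $\mathbb Z_2$, and $\omega$ is invariant under translation by $\mathbb Z_2$.

The first terms of the members of $\mathcal Z$ form the set

$$Z=\Big\{w\in\bigcap_iPer(T_i):\ T_1^gw=\dots=T_l^gw\in\Omega\ \text{ for all }g\in{\rm supp}\,\omega\Big\}.$$

For $f\equiv u$, inequality (3.2) reads

$$\int\langle u-T_1^gz_1,J(T_1^gw-T_1^gz_1)\rangle\,d\omega(g)\le0,\qquad\forall w\in Z.$$

We have $\mathbb Z_2\subset{\rm supp}\,\omega$. For $t\in\mathbb Z_2$, the maps $T_i^t$ therefore agree on $Z$, and they preserve both $Z$ and this problem. By uniqueness they fix $z_1$. For odd $q$, the average of $T_i^gz_1$ over $\mathbb Z_2\times q\mathbb Z'$ lies in $Fix(T_i^q)$, and it is arbitrarily close to $z_1$ for suitable $q$. So $z_1\in\bigcap_iOdd(T_i)$. By (O), the solution is a constant $z(u)\in S$.

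The point $z(u)$ satisfies (3.13) with $f\equiv u$. Adding two such inequalities shows that $u\mapsto z(u)$ is nonexpansive. For general $f$, let $z^*$ be the fixed point of the contraction $u\mapsto z(f(u))$. The constant sequence $z^*$ solves (3.2), and Theorem 3.1 applies.

(b) A weakly convergent limit periodic sequence is constant. So for every $f\equiv u$ the solution of (3.2) is a constant $z(u)\in S$. We use the classical evaluation of Gauss sums: if $\zeta$ is a root of unity of odd order $q$, then

$$|M_n\zeta^{\tau(n)}|=q^{-1/2}\ne0. \tag{3.14}$$

Let $l=1$ and $V=I$, and suppose that $T^qu=u$ with $q$ odd. Translate so that $z(u)=0$. The restriction of $T$ to $Fix(T^q)$ extends to a linear isometry $U$ of its span, with $U^q=I$. The point $w=M_nU^{-\tau(n)}u$ belongs to $Fix(T^q)$, and (3.2) gives

$$0\ge M_n\langle u,JU^{\tau(n)}w\rangle=\|w\|^2.$$

By (3.14), the operator $M_nU^{-\tau(n)}$ is invertible. Hence $u=0$ is a fixed point, which proves (O).

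Now let $X$ be a Hilbert space, and let $(w_n)\in\mathcal Z$ with $w_1\in\bigcap_iOdd(T_i)$. For $u=M_nw_n$, (3.2) gives $\|u-z(u)\|^2\le0$. So $u\in S$, and we translate $u$ to $0$. Then $T_1$ extends from $Odd(T_1)$ to an orthogonal operator $U$ on its closed span. The complexification of $U$ is diagonal, and its eigenvalues are roots of unity of odd order. Since $M_nU^{\tau(n)}w_1=0$, (3.14) gives $w_1=0$. □

For one mapping and no constraint, this settles the behaviour of (1.1).

**Corollary 3.3** *Let $C$ be a closed convex subset of $L^p$, $1<p<\infty$, or of any uniformly convex, uniformly smooth and uniformly curved space. Let $T:C\to C$ be asymptotically nonexpansive with a fixed point, and let* (i)–(iii) *hold with $m_1(n)=n$. Then* (1.1) *converges strongly for every contraction $f$ and every $x_1\in C$ if and only if $Fix(T^q)=Fix(T)$ for all odd $q$. In that case the limit is a fixed point of $T$.*

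We return to (1.2). We make the standard assumptions on each bifunction: it vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second.

**Corollary 3.4** *In* (1.2), *let $\gamma>0$, $\gamma\|A\|^2<2$, $r_n\ge r>0$ and $s_n\ge s>0$. Let the $T_i$ be asymptotically nonexpansive, let $S=\Omega\cap\bigcap_iFix(T_i)\neq\emptyset$, and let* (i)–(iii) *hold with $m_i(n)=n$. Then $\|x_n-z_n\|\to0$, where $(z_n)$ solves* (3.2). *Moreover, $\{x_n\}$ converges strongly for every contraction $f$ if and only if* (O) *holds, and the limit is then $z=P_Sf(z)$.*

*Proof.* We only have to verify (V). Let $V_n$ be the map $x_n\mapsto u_n$ in (1.2), and let $V$ be the same map with parameters $r$ and $s$. Resolvents are firmly nonexpansive, and their fixed points are the equilibria [22]. Put $B_n=I-T^{F_2}_{s_n}$ and $x'=x-\gamma A^*B_nAx$. For $p\in\Omega$, firm nonexpansiveness gives

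$$\|V_nx-p\|^2\le\|x-p\|^2-\gamma(2-\gamma\|A\|^2)\|B_nAx\|^2-\|T^{F_1}_{r_n}x'-x'\|^2.$$

The same computation shows that $V$ is nonexpansive and that $Fix(V)=\Omega$.

Along sequences as in (V), the last two terms tend to $0$, so $V_{n_j}x_j-x_j\to0$. By [23, Lemma 2.3], $\|T^F_ty-T^F_{t'}y\|\le(1-t/t')\|T^F_{t'}y-y\|$ for $t\le t'$. The residuals with parameters $r$ and $s$ therefore tend to $0$ as well, and $Vx_j-x_j\to0$. □

Thus the conclusion of [13] needs neither bounded variation of $\{r_n\}$ and $\{s_n\}$ nor upper semicontinuity of the second bifunction, and $(\Gamma)$ can be replaced by the exact condition (O).

**Remark 3.2.** Theorem 3.1 is false without uniform curvedness, even for a linear isometry. We use a twisted sum in the manner of [24, 25].

Let $\tau(n)=n(n-1)/2$, let $n_k$ increase rapidly, and put

$$B_k=\{\tau(n_k+1)-\tau(j+1):\ n_k-n_k^{1/3}<j\le n_k\}.$$

A positive difference within $B_k$ has the form $(j-j')(j+j'+1)/2=(j-j')n_k+O(n_k^{2/3})$. It therefore determines $k$, then $j-j'$, and then $j$ and $j'$. Call the translates of the sets $B_k$ *lines*. Two distinct integers lie on at most one common line.

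For $c\in\ell_2(\mathbb Z)$ and a line $L$, let $\Lambda c(L)$ be the value of $c$ at the leftmost point of $L$ where $|c|$ is largest. Given $c$ and $c'$, put $a=|c|+|c'|$. Let $j_L$ maximize $a$ on $L$, and let $s_L$ be the maximum of $a$ on $L\setminus\{j_L\}$. For each $b\in\{c,c',c+c'\}$ we have $|\Lambda b(L)-b(j_L)|\le2s_L$. Also $\sum_Ls_L^4\le\sum_{j\ne j'}a(j)^2a(j')^2$. Hence

$$\|\Lambda(c+c')-\Lambda c-\Lambda c'\|_4\le6(\|c\|_2+\|c'\|_2).$$

The pairs $(y,c)$ with $\|y-\Lambda c\|_4+\|c\|_2<\infty$ thus form a quasi-Banach space $X$, with subspace $\ell_4$ and quotient $\ell_2$. An extension of one superreflexive space by another is normable [26] and superreflexive [24]. Translation by $1$ defines a linear bijection $T$ that preserves the quasi-norm and has no nonzero periodic point. A uniformly bounded group on a superreflexive space preserves some equivalent uniformly convex and uniformly smooth norm [27, Proposition 2.3]. Give $X$ such a norm.

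Now run (1.1) with $\alpha_n=(n+1)^{-1/3}$, $x_1=0$ and $f\equiv(\Lambda e_0,e_0)$, where $e_0$ is the unit vector at $0$. The coordinate $y(B_k)$ of $x_{n_k+1}$ equals

$$1-\prod_{n_k-n_k^{1/3}<j\le n_k}(1-\alpha_j),$$

which tends to $1-1/e$. The coordinate functionals are uniformly bounded. So $x_n\not\to0$, although $\mathcal Z=\{0\}$.

**Remark 3.3.** We do not know whether Theorem 3.1 holds for exponents of degree at least two when $C$ is not a nonexpansive retract of $X$.
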